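\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbf B}
\newcommand{\dd}{\mathbf d}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}

\title{Convergence of Projection Algorithms under CHIP and Strong CHIP without Subtransversality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what the conical hull intersection property (CHIP) and strong CHIP ensure for projection algorithms when subtransversality is not assumed. For finitely many closed convex sets in a Euclidean space, we prove that CHIP at the limit point alone implies linear convergence. Conversely, linear convergence of cyclic projections characterizes CHIP once the inner product may be changed and the sets may be shrunk around their intersection. Then we show that in separable Hilbert spaces strong CHIP guarantees norm convergence exactly for the intersections with closed affine hull, and linear convergence exactly for those with nonempty relative interior. In particular, strong CHIP does not imply norm convergence. Finally, we prove local linear convergence for non-convex sets of convex-composite type under the strong Fr\'echet CHIP, without property (G).
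\end{abstract}

\section{Introduction and preliminary material}

\subsection{Definitions and notation}

Let $\X$ be a real Hilbert space with closed unit ball $\B_\X$, and let $\B(x,\delta)$ be the open ball with center $x$ and radius $\delta$. For a nonempty closed convex set $C$, we write $\dd(\cdot,C)$, $P_C$ and $\sigma_C$ for its distance function, projection and support function. Its affine hull is $\aff C$, and $\ri C$ is its interior relative to the closure of $\aff C$.

For $x\in C$, the tangent cone $T(C,x)$ is the closure of $\R_+(C-x)$, and the normal cone is its negative polar $N(C,x):=T(C,x)^\circ$. We shall often use the standard formulae
\begin{equation}\label{1.1}
\begin{gathered}
\dd(h,T(C,x))=\lim_{t\downarrow0}\frac{\dd(x+th,C)}{t}=\max_{v\in N(C,x)\cap\B_\X}\langle v,h\rangle,\\
\dd(y-x,T(C,x))\le\dd(y,C).
\end{gathered}
\end{equation}
For a closed set $A$ and $x\in A$, the Fr\'echet normal cone $\hat N(A,x)$ consists of all $v$ such that $\langle v,y-x\rangle\le o(\|y-x\|)$ for $y\in A$.

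A sequence $\{x_n\}$ converges \emph{Q-linearly} to $x$ if it is eventually equal to $x$ or if $\limsup_n\|x_{n+1}-x\|/\|x_n-x\|<1$. It converges \emph{R-linearly} if $\|x_n-x\|=O(q^n)$ for some $q\in(0,1)$. The first property implies the second.

\subsection{A brief survey on projection algorithms, strong CHIP and subtransversality}

Let $C_1,\dots,C_m$ be closed convex sets with $C:=\bigcap_{i=1}^mC_i\ne\emptyset$.

\medskip\noindent\textbf{Projection algorithms}\medskip

The basic method for finding a point of $C$ is that of \emph{cyclic projections},
\[
x_{n+1}=P_{C_m}\cdots P_{C_1}x_n .
\]
It converges weakly to a point of $C$ (see \cite{BB96}). Hundal \cite{Hun} showed that norm convergence may fail, and simpler examples were given in \cite{MR,BT}. Even in the plane, the convergence need not be linear.

\medskip\noindent\textbf{CHIP, strong CHIP and property (G)}\medskip

The collection $\{C_1,\dots,C_m\}$ has the \emph{CHIP} \cite{CDW}, respectively the \emph{strong CHIP} \cite{DLW}, at $x\in C$ if
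\[
T(C,x)=\bigcap_{i=1}^mT(C_i,x),\qquad\text{respectively}\qquad N(C,x)=\sum_{i=1}^mN(C_i,x).
\]
The second property implies the first by polarity. When no point is named, they are required at all points of $C$. For non-convex sets, the second identity with $\hat N$ in place of $N$ is the \emph{strong Fr\'echet CHIP} of Wei, Th\'era and Yao \cite{WTY}. Cones $N_1,\dots,N_m$ have Jameson's \emph{property (G)} with constant $\tau$ if $(\sum_iN_i)\cap\B_\X\subseteq\tau\sum_i(N_i\cap\B_\X)$.

\medskip\noindent\textbf{Subtransversality}\medskip

The collection is \emph{subtransversal} at $\bar x\in C$ if $\dd(y,C)\le\tau\sum_i\dd(y,C_i)$ for some $\tau$ and all $y$ near $\bar x$. The next two theorems explain the role of this notion. For the first we refer to \cite{BDL,WTY}, and for the second to \cite{BB93,LTT}.

\medskip\noindent\textbf{Theorem A.} \emph{The collection $\{C_1,\dots,C_m\}$ is subtransversal at $\bar x$ if and only if, at all $x\in C$ near $\bar x$, it has the strong CHIP and the cones $N(C_i,x)$ have property (G) with a constant independent of $x$.}

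\medskip\noindent\textbf{Theorem B.} \emph{Two closed convex sets $C_1,C_2$ in a Euclidean space are subtransversal at $\bar x$ if and only if there is $q<1$ such that $\dd(P_{C_2}P_{C_1}y,C)\le q\,\dd(y,C)$ for all $y$ near $\bar x$.}

\medskip
Bauschke, Borwein and Tseng \cite{BBT} proved that subtransversality, strong CHIP and CHIP are distinct, already in $\R^4$. Theorem A was extended to convex-composite sets in \cite{WTY}. Subtransversality is assumed in, or follows from, the standard criteria for linear convergence, both convex and non-convex \cite{BB96,LLM,HL,DIL}. Its necessity for linear convergence has been conjectured in general (see \cite{KLT,LTT}).

In \cite{WTY}, subtransversality and strong CHIP are both presented as conditions that improve the convergence of projection algorithms. Strong CHIP is indeed used by best approximation algorithms such as \cite{AC}. For cyclic projections, however, we know of no convergence theorem that uses it without passing through property (G). This raises the following question: \emph{what remains of the convergence theory when property (G) is deleted from Theorem A?} We give the following answers.
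\begin{itemize}
\item[(a)] In finite dimensions every sequence of cyclic projections still converges linearly, and even CHIP suffices. Thus subtransversality is needed only for a rate common to all nearby starting points. CHIP is also necessary, in a precise sense.
\item[(b)] In Hilbert spaces the answer depends on the set $C$. Strong CHIP gives norm convergence if $\aff C$ is closed, and linear convergence if $\ri C\neq\emptyset$. For \emph{every} separable $C$ violating one of these conditions, we construct a counterexample to the corresponding conclusion.
\item[(c)] Linear convergence persists locally for the convex-composite sets of \cite{WTY}, provided that the inner mapping has a Lipschitz derivative and $\ri C\ne\emptyset$.
\end{itemize}

Our starting point is the known fact that Fej\'er monotone sequences approach their limits along normal directions. It is due to Rockafellar \cite{Roc} for the proximal point algorithm, and to Bauschke, Krishan Lal and Wang \cite{BKW} in general. Arakcheev and Bauschke \cite[Corollary 5.7 and Theorem 5.10]{AB} showed that a norm convergent Fej\'er monotone sequence with limit $x\in C$ satisfies $\|x_n-x\|=O(\dd(x_n-x,T(C,x)))$ when $\ri C\ne\emptyset$. These are the closest earlier results to the sufficiency parts of (a) and (b).

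\subsection{Organization of the paper}

Section 2 describes the algorithms covered and contains two lemmas. In Section 3 we prove (a), see Theorems \ref{th3.1} and \ref{th3.2}. Section 4 is devoted to (b), which is summarized in Corollary \ref{cor4.1}. In Section 5 we prove (c), see Theorem \ref{th5.1}. Section 6 concludes.

\section{Preliminaries}

In Sections 2--4, $C_1,\dots,C_m$ are closed convex sets with nonempty intersection $C$, and
\[
r(y):=\max_{1\le i\le m}\dd(y,C_i).
\]

\begin{definition}
A sequence $\{x_n\}$ is \emph{admissible} with constant $\gamma>0$ if
\begin{equation}\label{2.1}
\|x_{n+1}-c\|^2\le\|x_n-c\|^2-\gamma\,r(x_n)^2\qquad\forall c\in C,\ \forall n.
\end{equation}
\end{definition}

\begin{remark}
Recall that $\|P_{C_i}y-c\|^2\le\|y-c\|^2-\|y-P_{C_i}y\|^2$ for $c\in C$. For cyclic projections, $r(x_n)$ is at most the sum of the $m$ step lengths in one cycle, so \eqref{2.1} holds with $\gamma=1/m$. It also holds for averaged projections with $\gamma=1/m$, and for projections onto a remotest set with $\gamma=1$.
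\end{remark}

The first lemma is the directional result of \cite{Roc,BKW}, adapted to weak convergence.

\begin{lemma}\label{lem2.1}
Let $\{x_n\}$ be admissible. Then $r(x_n)\to0$ and $x_n\rightharpoonup x$ for some $x\in C$. Either $x_n=x$ eventually, or the vectors $h_n:=(x_n-x)/\|x_n-x\|$ are all defined and $\sigma_{C-x}(h_n)\to0$. In the latter case, every weak cluster point of $\{h_n\}$ lies in $N(C,x)$.
\end{lemma}

\begin{proof}
By \eqref{2.1}, $\sum_nr(x_n)^2<\infty$, so all weak cluster points of $\{x_n\}$ lie in $C$. Since $\|x_n-c\|$ converges for each $c\in C$, Opial's lemma gives $x_n\rightharpoonup x\in C$. If $x_n=x$ for some $n$, the sequence stays at $x$. Otherwise, let $\ell:=\lim_n\|x_n-x\|$. For $c\in C$, the numbers
\[
\|x_n-c\|^2-\|x-c\|^2=\|x_n-x\|^2-2\langle x_n-x,c-x\rangle
\]
decrease to $\ell^2$. Hence
\[
0\le\sigma_{C-x}(h_n)\le\frac{\|x_n-x\|^2-\ell^2}{2\|x_n-x\|}\le\|x_n-x\|-\ell\to0 .
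\]
The last assertion follows because $\sigma_{C-x}$ is weakly lower semicontinuous.
\end{proof}

The second lemma replaces property (G) in infinite dimensions. It says that strong CHIP gives an error bound for the tangent cones up to one linear term.

\begin{lemma}\label{lem2.2}
Suppose that the strong CHIP holds at $x\in C$. Then there are $k>0$ and $u\in N(C,x)$ such that
\begin{equation}\label{2.2}
\dd(h,T(C,x))\le k\max_i\dd(h,T(C_i,x))-\langle u,h\rangle\qquad\forall h\in\X.
\end{equation}
If $x\in\ri C$, one can take $u=0$.
\end{lemma}

\begin{proof}
The sets $Q_j:=\sum_i(N(C_i,x)\cap j\B_\X)$, $j\in\mathbb N$, are weakly compact, hence closed, and their union is $N(C,x)$. By Baire's theorem, there are $j$, $\varepsilon>0$ and $u_0\in N(C,x)$ such that $u_0+\varepsilon v\in Q_j$ for all $v\in N(C,x)\cap\B_\X$. For such $v$, \eqref{1.1} gives
\[
\langle u_0+\varepsilon v,h\rangle\le j\sum_i\dd(h,T(C_i,x)).
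\]
Maximizing over $v$, we get \eqref{2.2} with $u:=u_0/\varepsilon$ and $k:=jm/\varepsilon$. If $x\in\ri C$, then $N(C,x)$ is a subspace, so $-u\in Q_{j'}$ for some $j'$. The term $-\langle u,h\rangle$ is then absorbed by enlarging $k$.
\end{proof}

\section{CHIP and Linear Convergence in Euclidean Spaces}

In this section $\X$ is finite-dimensional. For $x\in C$, define
\[
\kappa(x):=\inf\Big\{\max_i\dd(h,T(C_i,x)):\ h\in N(C,x),\ \|h\|=1\Big\},\qquad\inf\emptyset:=+\infty .
\]

\begin{theorem}\label{th3.1}
Let $\{x_n\}$ be admissible with constant $\gamma$, and let $x$ be its limit. If $x_n\ne x$ for all $n$, then
\begin{equation}\label{3.1}
\limsup_{n\to\infty}\frac{\|x_{n+1}-x\|^2}{\|x_n-x\|^2}\le1-\gamma\,\kappa(x)^2 .
\end{equation}
If $\{C_1,\dots,C_m\}$ has the CHIP at $x$, then $\kappa(x)>0$ and $\{x_n\}$ converges Q-linearly.
\end{theorem}

\begin{proof}
By Lemma \ref{lem2.1}, the cluster points of $\{h_n\}$ are unit vectors of $N(C,x)$. Thus \eqref{1.1} gives
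\[
\liminf_n\frac{r(x_n)}{\|x_n-x\|}\ge\liminf_n\max_i\dd(h_n,T(C_i,x))\ge\kappa(x),
\]
and \eqref{3.1} follows from \eqref{2.1} with $c=x$. If $\kappa(x)=0$, compactness gives a unit vector in $N(C,x)\cap\bigcap_iT(C_i,x)$. Under the CHIP this set is $N(C,x)\cap T(C,x)=\{0\}$, so $\kappa(x)>0$.
\end{proof}

\begin{remark}
(a) It follows from \eqref{1.1} that subtransversality at $\bar x$ is equivalent to $\kappa$ being bounded away from zero near $\bar x$. Theorem \ref{th3.1} uses $\kappa$ at one point only. For instance, closed convex cones always have the CHIP at $0$. Hence, for arbitrary closed convex cones, every admissible sequence with limit $0$ converges linearly.

(b) The argument also applies to a consistent system $\varphi_i\le0$, $i=1,\dots,m$, of finite convex functions. Subgradient projections for a most violated inequality satisfy \eqref{2.1} with $r$ replaced by $\varphi:=\max\{0,\varphi_1,\dots,\varphi_m\}$, and $\varphi(x_n)\ge\varphi'(x;x_n-x)$. They therefore converge linearly if Abadie's condition $T(C,x)=\{h:\varphi'(x;h)=0\}$ holds at the limit. No error bound is required.
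\end{remark}

The next example shows that the theorem applies beyond subtransversality.

\begin{example}\label{ex3.1}
Let $\mathbb D$ be the closed unit disc of $\R^2$, and put
\[
C_1:=\R^2\times\{0\},\qquad C_2:=\conv\big((\mathbb D\times\{0\})\cup\{(1,t,t^3):0\le t\le1\}\big).
\]
Then $C=\mathbb D\times\{0\}$. For a unit vector $u=(u_1,u_2)$, the function $t\mapsto u_1+u_2t-1$ is identically zero or negative at $t=0$. It is thus at most $\mu t^3$ on $[0,1]$ for some $\mu$, which means that $(u,-\mu)\in N(C_2,(u,0))$. Hence the strong CHIP holds, and alternating projections converge Q-linearly from every starting point.

However, for $y_t:=(1,t,0)$ one has $r(y_t)\le t^3$ and $\dd(y_t,C)=\sqrt{1+t^2}-1$. So the pair is not subtransversal at $(1,0,0)$. Subtransversality is therefore not necessary for linear convergence if the rate may depend on the starting point.
\end{example}

The CHIP does not depend on the inner product, and it is preserved when the sets are shrunk around $C$. We now show that it is the weakest condition with these two features that implies linear convergence.

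\begin{theorem}\label{th3.2}
For $x\in C$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\{C_1,\dots,C_m\}$ has the CHIP at $x$;
\item[\rm(ii)] for every inner product on $\X$ and all closed convex sets $D_i$ with $C\subseteq D_i\subseteq C_i$, every sequence of cyclic projections onto $D_1,\dots,D_m$ with limit $x$ converges Q-linearly;
\item[\rm(iii)] statement {\rm(ii)} holds with R-linear convergence in place of Q-linear convergence.
\end{itemize}
\end{theorem}

\begin{proof}
One has $\bigcap_iD_i=C$ and $T(C,x)\subseteq T(D_i,x)\subseteq T(C_i,x)$. So (i)$\Rightarrow$(ii) follows from Theorem \ref{th3.1}, and (ii)$\Rightarrow$(iii) is clear.

(iii)$\Rightarrow$(i): Take $x=0$, and write $T:=T(C,0)$ and $T_i:=T(C_i,0)$. Suppose that there is $h\in\bigcap_iT_i\setminus T$. We construct a sequence that violates (iii).

\emph{Step 1: the inner product.} Let $L:=T\cap(-T)$ and $U:=\spn(T\cup\{h\})$. Write $\X=U\oplus W$ and $U=L\oplus U'$ with $h\in U'$. The closed cone $T':=T\cap U'$ is pointed, $T=L+T'$ and $h\notin T'$. Separate $h$ from $T'$ and add a small functional that is negative on $T'\setminus\{0\}$. This gives a linear functional $\phi$ on $U'$ with $\phi(h)=1$ and $\phi<0$ on $T'\setminus\{0\}$.

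Choose an inner product for which $L$, $\ker\phi$, $\R h$ and $W$ are mutually orthogonal and $\|h\|=1$. Then $\langle h,\cdot\rangle=\phi$ on $U'$. Fix $a$ in the interior of $T'+\R_+h$ relative to $U'$. It is also interior to $T+\R_+h$ relative to $U$. By compactness of the unit sphere, there is $s_0>0$ such that
\begin{equation}\label{3.2}
h+sa+W\subseteq T^\circ\quad\text{and}\quad\langle h+sa,h\rangle\ge\tfrac12\qquad\forall s\in[0,s_0].
\end{equation}

\emph{Step 2: the sets $D_i$.} Pick $u_i+w_i^0\in\ri T_i$ with $u_i\in U$ and $w_i^0\in W$. For all small $\lambda>0$,
\[
a+\lambda w_i^0=(a-\lambda u_i)+\lambda(u_i+w_i^0)\in T_i+\ri T_i\subseteq\ri T_i .
\]
So there are $\varepsilon>0$ and $w_i\in W$ with $\|w_i\|\in\{0,\varepsilon\}$ and $k_i:=a+w_i\in\ri T_i$. Since $\ri T_i=\ri(\R_+C_i)$, the cone $\R_+C_i$ contains a simplex that is a neighborhood of $k_i$ in $\spn C_i$. Hence there are $\beta,\rho>0$ such that
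\begin{equation}\label{3.3}
\beta(k_i+e)\in C_i\qquad\text{whenever }e\in\spn C_i,\ \|e\|\le\rho .
\end{equation}
The function $\psi(t):=r(2th)$ is convex, and $\psi(t)/t$ decreases to $0$ as $t\downarrow0$ by \eqref{1.1}. Put
\[
\omega(t):=t^2+\frac1\rho\int_0^{2t}\frac{\psi(s)}s\,ds,\qquad\xi_i(t):=th+\omega(t)k_i\qquad(t\ge0).
\]
Then $\omega$ is convex and $C^1$, with $\omega(0)=\omega'(0)=0$, $\omega'>0$ on $(0,\infty)$ and $\omega\ge\psi/\rho$. Fix $t_0>0$ with $\omega(t_0)\le\beta/2$ and $\omega'(t_0)\le s_0$.

For $t\in(0,t_0]$, let $q:=P_{C_i}(2th)$ and $e:=(th-q/2)/\omega(t)$. Then $e\in\spn C_i$ and $\|e\|\le\rho$. By \eqref{3.3} and $0\in C_i$,
\[
\xi_i(t)=\frac12\,q+\frac{\omega(t)}\beta\,\beta(k_i+e)\in C_i .
\]
Thus $D_i:=\overline{\conv}\big(C\cup\xi_i([0,t_0])\big)$ satisfies $C\subseteq D_i\subseteq C_i$.

\emph{Step 3: for all $i,j$ and $t\in(0,t_0]$, one has $P_{D_j}\xi_i(t)=\xi_j(s)$ for some $s\in(0,t]$.} This holds with $s=t$ if $w_j=w_i$. It also holds with $s=t$ if $w_j=0$, because then $D_j\subseteq U$ and $P_U\xi_i(t)=\xi_j(t)$.

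In the remaining case, $\langle w_i-w_j,w_j\rangle<0$. The continuous function $\chi(s):=\langle\xi_i(t)-\xi_j(s),\xi_j'(s)\rangle$ satisfies $\chi(0)\ge t/2$ by \eqref{3.2}, and
\[
\chi(t)=\omega(t)\omega'(t)\langle w_i-w_j,w_j\rangle<0.
\]
Let $s\in(0,t)$ be a zero of $\chi$, and put $v:=\xi_i(t)-\xi_j(s)$. Then
\[
v\in(t-s)\Big(h+\frac{\omega(t)-\omega(s)}{t-s}\,a\Big)+W,
\]
so $v\in T^\circ$ and $\langle v,h\rangle>0$ by \eqref{3.2}. Since $\langle v,h+\omega'(s)k_j\rangle=0$, we get $\langle v,k_j\rangle<0$. By convexity of $\omega$,
\[
\langle v,\xi_j(s')-\xi_j(s)\rangle=\langle v,k_j\rangle\big(\omega(s')-\omega(s)-\omega'(s)(s'-s)\big)\le0\qquad\forall s'\in[0,t_0].
\]
Taking $s'=0$ and using $v\in T^\circ$, we also get $\langle v,c-\xi_j(s)\rangle\le0$ for all $c\in C$. Hence $v\in N(D_j,\xi_j(s))$, as required.

\emph{Step 4: the sequence.} Start the cyclic projections at $x_0:=\xi_m(t_0)$. By Step 3, $x_n=\xi_m(t_n)$, where the numbers $t_n>0$ decrease to some $t_\infty$. The limit $\xi_m(t_\infty)$ lies in $C$, so \eqref{3.2} gives $0\ge\langle h,\xi_m(t_\infty)\rangle\ge t_\infty/2$. Hence $t_\infty=0$ and $x_n\to0$.

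Since $\dd(\xi_i(t),D_j)\le\|\xi_i(t)-\xi_j(t)\|\le2\varepsilon\omega(t)$, we have
\[
\|x_{n+1}-x_n\|\le2m\varepsilon\,\omega(t_n)=o(t_n),\qquad\text{while}\qquad\|x_n\|\ge t_n/2 .
\]
Therefore $\|x_{n+1}\|/\|x_n\|\to1$, and the convergence is not R-linear.
\end{proof}

\section{Strong CHIP and Convergence in Hilbert Spaces}

In infinite dimensions CHIP no longer gives a rate. Indeed, two closed subspaces always have the CHIP, while linear convergence from all starting points requires their sum to be closed (see \cite{BB96,BDH}). For the strong CHIP we have the following result.

\begin{theorem}\label{th4.1}
Let $\{x_n\}$ be admissible with weak limit $x$, and suppose that $\{C_1,\dots,C_m\}$ has the strong CHIP at $x$.
\begin{itemize}
\item[\rm(i)] If $\aff C$ is closed, then $x_n\to x$ in norm.
\item[\rm(ii)] If $\ri C\ne\emptyset$, then $x_n\to x$ Q-linearly.
\end{itemize}
\end{theorem}

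\begin{proof}
Take $x=0$ and let $V$ be the closed span of $C$. Since $T(C,0)\subseteq V$, Lemma \ref{lem2.2} and \eqref{1.1} give
\begin{equation}\label{4.1}
\|P_{V^\perp}x_n\|\le k\,r(x_n)-\langle u,x_n\rangle .
\end{equation}

(i) By \eqref{4.1} and Lemma \ref{lem2.1}, $P_{V^\perp}x_n\to0$. For $c\in C$, the sequence $2\langle x_n,c\rangle=\|c\|^2+\|x_n\|^2-\|x_n-c\|^2$ is a difference of bounded monotone sequences, so it has bounded variation. As $V=\spn C$, the formula
\[
Sv:=\big(\langle x_n-x_{n+1},v\rangle\big)_{n\ge0}
\]
defines a linear operator $S:V\to\ell^1$. It is bounded by the closed graph theorem. It is compact, because $V$ is reflexive and weakly convergent sequences in $\ell^1$ converge in norm (Schur's theorem). The tails of the elements of $S(\B_V)$ therefore tend to zero uniformly, and
\[
\|P_Vx_n\|=\sup_{v\in\B_V}\sum_{j\ge n}\langle x_j-x_{j+1},v\rangle\to0 .
\]

(ii) We may assume $x_n\ne0$ for all $n$. By \eqref{2.1}, it suffices to show that $\liminf_nr(x_n)/\|x_n\|>0$. Suppose that along a subsequence $r(x_n)/\|x_n\|\to0$ and $h_n=x_n/\|x_n\|\rightharpoonup h$. By \eqref{1.1} and weak lower semicontinuity, $h\in\bigcap_iT(C_i,0)=T(C,0)$. By Lemma \ref{lem2.1}, $h\in N(C,0)$. Hence $h=0$, and \eqref{4.1} gives $P_{V^\perp}h_n\to0$ along the subsequence.

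Choose $c_0$ and $\rho>0$ with $c_0+\rho\B_V\subseteq C$. Along the same subsequence,
\[
\rho\|P_Vh_n\|\le\sigma_C(h_n)-\langle h_n,c_0\rangle\to0 .
\]
This contradicts $\|h_n\|=1$.
\end{proof}

We next show that both conditions on $C$ are exact. The tool is a lemma that turns a polygonal path into a sequence of alternating projections. Lifting a curve above a hyperplane goes back to Hundal \cite{Hun}, and a related realization of curves as gradient flows appears in \cite{DCL}. Here the intersection is prescribed and the strong CHIP has to hold. Put $H:=\X\times\{0\}\subseteq\X\times\R$.

\begin{lemma}\label{lem4.1}
Let $C\subseteq\X$ be closed and convex, with $0\in C$ and $V:=T(C,0)$ a subspace. Let $\{z_j\}_{j\ge0}\subseteq V$ converge weakly to $0$, and suppose that
\begin{equation}\label{4.2}
\sup\big\{\langle z_{j-1}-z_j,\,y-z_j\rangle:\ y\in C\cup\{z_k:k>j\}\big\}<0\qquad\forall j\ge1 .
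\end{equation}
Let $\nu_1,\nu_2,\dots$ be positive integers. Then there is a closed convex set $D\subseteq\X\times\R$ such that
\begin{itemize}
\item[\rm(a)] the sequence $x_0:=(z_0,0)$, $x_{n+1}:=P_HP_Dx_n$ satisfies $x_{n_j}=(z_j,0)$ for some $n_1<n_2<\cdots$ with $n_j\ge\nu_j$;
\item[\rm(b)] $D\cap H=C\times\{0\}$ and $\{D,H\}$ has the strong CHIP.
\end{itemize}
\end{lemma}

\begin{proof}
Write $z_{j-1}-z_j=L_jd_j$ with $L_j>0$ and $\|d_j\|=1$. Choose $\delta_j>0$ such that $\langle d_j,y-z_j\rangle\le-\delta_j$ for all $y$ occurring in \eqref{4.2}. Let $\Delta:=\sup_{j,k}\|z_j-z_k\|$.

We define heights $1=b_0>b_1>\dots>0$ recursively, with slopes $\lambda_j:=(b_{j-1}-b_j)/L_j$. Given $b_{j-1}$, the number
\[
l_j:=\frac{\log(b_{j-1}/b_j)}{\log(1+\lambda_j^2)}
\]
depends continuously on $b_j\in(0,b_{j-1})$ and tends to $\infty$ as $b_j\downarrow0$. So we can choose $b_j$ such that $l_j$ is an integer, $l_j\ge\nu_j$, and
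\begin{equation}\label{4.3}
b_j\le\lambda_j\delta_j,\qquad b_j(1+\Delta/L_{j+1})\le b_{j-1}.
\end{equation}
Set
\[
D:=\overline{\conv}\big((C\times\{0\})\cup\{(z_k,b_k):k\ge0\}\big),\qquad\phi_j(y):=b_j+\lambda_j\langle d_j,y-z_j\rangle .
\]

(a) We have $\phi_j(z_j)=b_j$ and $\phi_j(z_{j-1})=b_{j-1}$. By \eqref{4.3}, $\phi_j\le0$ on $C\cup\{z_k:k>j\}$, and for $k\le j-2$,
\[
\phi_j(z_k)\le b_{j-1}(1+\Delta/L_j)\le b_{j-2}\le b_k .
\]
Thus $D$ lies in the epigraph of $\phi_j$ and contains the graph of $\phi_j$ over the segment $[z_{j-1},z_j]$. If $\phi_j(y)>0$, the projection of $(y,0)$ onto this epigraph is $(y',\phi_j(y'))$, where
\[
y'=y-\frac{\lambda_j\phi_j(y)}{1+\lambda_j^2}\,d_j,\qquad\phi_j(y')=\frac{\phi_j(y)}{1+\lambda_j^2}.
\]
It coincides with $P_D(y,0)$ as long as $y'\in[z_{j-1},z_j]$. Since $b_j=(1+\lambda_j^2)^{-l_j}b_{j-1}$, exactly $l_j$ iterations of $P_HP_D$ lead from $(z_{j-1},0)$ to $(z_j,0)$. Take $n_j:=l_1+\dots+l_j$.

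(b) Let $c\in C$ and $u\in N(C,c)$. If $u\in V^\perp$, then $\langle u,z_k-c\rangle=0$ for all $k$. Otherwise $\langle u,c\rangle=\sigma_C(u)>0$, because $N(C,0)=V^\perp$, and then $\langle u,z_k-c\rangle<0$ for all large $k$. In both cases there is $\mu\ge0$ with $\langle u,z_k-c\rangle\le\mu b_k$ for all $k$. Hence
\begin{equation}\label{4.4}
\langle u,y-c\rangle\le\mu b\qquad\forall(y,b)\in D .
\end{equation}
For $(y,0)\in D$, the choice $c:=P_Cy$ and $u:=y-c$ gives $y\in C$. So $D\cap H=C\times\{0\}$. Finally, every normal $(u,\alpha)$ to $C\times\{0\}$ at $(c,0)$ equals $(u,-\mu)+(0,\alpha+\mu)$. The first term is normal to $D$ by \eqref{4.4}, and the second is normal to $H$.
\end{proof}

\begin{theorem}\label{th4.2}
Let $C$ be a nonempty closed convex subset of a separable Hilbert space $\X$. In each of the following cases there are a closed convex set $D\subseteq\X\times\R$ and a sequence $x_{n+1}=P_HP_Dx_n$, with weak limit $x$, such that $D\cap H=C\times\{0\}$, $\{D,H\}$ has the strong CHIP, and the stated conclusion holds.
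\begin{itemize}
\item[\rm(i)] If $\aff C$ is not closed, then $\{x_n\}$ does not converge in norm.
\item[\rm(ii)] If $\ri C=\emptyset$ and positive numbers $\varepsilon_n\to0$ are given, then $\limsup_n\|x_n-x\|/\varepsilon_n=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
A nonempty closed convex set in a separable Banach space has a point at which its tangent cone is a subspace \cite[Theorem 2.19]{BL}. We translate this point to $0$. Then $V:=T(C,0)$ is the closed span of $C$.

We use the following observation twice. Let $S\subseteq V$ be closed and convex, with $0\in S$, and suppose that $S$ is not a neighborhood of $0$ in $V$. Then there are unit vectors $e\in V$ with $\sigma_S(e)$ arbitrarily small. Indeed, for $y\in V\setminus S$, the unit vector $e$ in the direction of $y-P_Sy$ satisfies $\sigma_S(e)=\langle e,P_Sy\rangle\le\|y\|$.

(i) \emph{Step 1: thin directions.} Let $C':=C\cap\B_\X$ and $p(v):=\sup_{c\in C'}|\langle v,c\rangle|$. This is a seminorm with $p\le\|\cdot\|$. The set $C'-C'$ is weakly compact and lies in $\spn C\ne V$. By the observation, there are unit vectors $v_n\in V$ with $p(v_n)\to0$. They converge weakly to $0$, since $\spn C'=\spn C$ is dense in $V$. So their projections onto any finite-dimensional subspace tend to $0$. By induction, $V$ contains orthonormal sequences $\{e_k\}_{k\ge1}$ with $p(e_k)$ below any prescribed positive numbers.

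\emph{Step 2: a spiral.} Given an orthonormal sequence $\{e_k\}$, let $u_0,u_1,\dots$ list the vectors
\[
\cos(2^{-k-1}l\pi)\,e_k+\sin(2^{-k-1}l\pi)\,e_{k+1}\qquad(k\ge1,\ 0\le l<2^k)
\]
in the lexicographic order of $(k,l)$. Let $\alpha_j$ be the angle between $u_{j-1}$ and $u_j$, so that $\sum_j\alpha_j^2<\infty$. Put $\rho_0:=1$, $\rho_j:=\rho_{j-1}\cos^2\alpha_j$ and $\zeta_j:=\rho_ju_j$. Then $\zeta_j\rightharpoonup\zeta_\infty:=0$, and $\rho_j$ decreases strictly to a positive limit.

For $j\ge1$, write $u_j=\cos\theta\,e_k+\sin\theta\,e_{k+1}$ with $\theta\in(0,\pi/2]$, and put $u_j':=-\sin\theta\,e_k+\cos\theta\,e_{k+1}$. Then
\[
\zeta_{j-1}-\zeta_j=\rho_{j-1}\big((\cos\alpha_j-\cos^2\alpha_j)\,u_j-\sin\alpha_j\,u_j'\big).
\]
For $j<i\le\infty$ we have $\langle u_j,\zeta_i-\zeta_j\rangle\le\rho_{j+1}-\rho_j$ and $\langle u_j',\zeta_i-\zeta_j\rangle=\langle u_j',\zeta_i\rangle\ge0$. Hence there are $\eta_j\in(0,1)$, independent of the choice of $\{e_k\}$, such that
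\begin{equation}\label{4.5}
\langle\zeta_{j-1}-\zeta_j,\zeta_i-\zeta_j\rangle\le-\eta_j\qquad(j<i\le\infty).
\end{equation}

\emph{Step 3: fitting the spiral to $C$.} Choose $\tau_j>0$ with $\sum_{i\ge j}\tau_i\le\eta_j/10$ for all $j$. Each $e_k$ occurs in only finitely many differences $\zeta_{j-1}-\zeta_j$. By Step 1, we can thus choose $\{e_k\}\subseteq V$ such that $p(\zeta_{j-1}-\zeta_j)\le\tau_j$ for all $j$.

Since $0\in C$ is interior to $\B_V$ in $V$, the Moreau--Rockafellar formula gives $\sigma_{C'}(v)=\min_{q\in V}\{\sigma_C(v-q)+\|q\|\}$ for $v\in V$. So there are $g_j,q_j\in V$ with
\[
\zeta_{j-1}-\zeta_j=g_j+q_j,\qquad\sigma_C(g_j)\le\tau_j,\qquad\|q_j\|\le\tau_j .
\]
Put $z_j:=\zeta_j-\sum_{i>j}q_i$ and $z_\infty:=0$. Then $z_{j-1}-z_j=g_j$ and $\|g_j\|\le3$. By \eqref{4.5},
\[
\langle g_j,z_i-z_j\rangle\le-\eta_j+2\tau_j+3\sum_{l>j}\tau_l\le-\eta_j/2\qquad(j<i\le\infty).
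\]
The case $i=\infty$ gives $\langle g_j,c-z_j\rangle\le\tau_j-\eta_j/2<0$ for all $c\in C$. Hence \eqref{4.2} holds. Since $z_j\rightharpoonup0$ and $\lim_j\|z_j\|>0$, Lemma \ref{lem4.1} proves (i).

(ii) By the observation, there are unit vectors $e_j\in V$ with $\sigma_C(e_j)\to0$. Their weak cluster points lie in $V\cap N(C,0)=\{0\}$. Passing to a subsequence, we may assume that
\[
|\langle e_i,e_j\rangle|\le\tfrac16\quad(i\ne j),\qquad\sigma_C(e_j)\le20^{-j-2}.
\]
Put $a_j:=e_j+e_{j+1}$, $z_j:=\sum_{i>j}20^{-i}a_i$ and $z_\infty:=0$. Since $\|a_j\|\le2$ and $\langle a_j,a_{j+1}\rangle\ge\frac12$,
\[
\langle a_j,z_j-z_k\rangle\ge20^{-j-1}\Big(\frac12-\frac4{19}\Big)>\frac{20^{-j-1}}4\qquad(j<k\le\infty).
\]
On the other hand, $\sigma_C(a_j)\le20^{-j-1}/10$. As $z_{j-1}-z_j=20^{-j}a_j$, this gives \eqref{4.2} and $z_j\ne0$. Apply Lemma \ref{lem4.1} with $\nu_j$ so large that $j\varepsilon_n\le\|z_j\|$ for all $n\ge\nu_j$. Then $x=0$ and $\|x_{n_j}\|\ge j\varepsilon_{n_j}$.
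\end{proof}

Theorems \ref{th4.1} and \ref{th4.2} combine into the following characterization.

\begin{corollary}\label{cor4.1}
Let $C$ be a nonempty closed convex subset of a separable Hilbert space $\X$. Consider all sequences of cyclic projections for all finite collections of closed convex sets in $\X\times\R$ that have intersection $C\times\{0\}$ and the strong CHIP. Then
\begin{itemize}
\item[\rm(i)] all these sequences converge in norm if and only if $\aff C$ is closed;
\item[\rm(ii)] all of them converge linearly (in either sense) if and only if $\ri C\ne\emptyset$.
\end{itemize}
\end{corollary}

\begin{remark}
(a) All three possible situations occur in $\ell^2$. For a ball, strong CHIP ensures linear convergence. For the cone $\ell^2_+$, it ensures norm convergence but no rate. For the Hilbert cube, it ensures only weak convergence. In the examples of \cite{Hun,BT} the intersection is a point, so the strong CHIP fails there by Theorem \ref{th4.1}.

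(b) The extra dimension cannot be omitted in (ii). If $C=\ell^2_+$ is an intersection of convex sets in $\ell^2$ itself, all their normals at points of $C$ lie in $-\ell^2_+$. Property (G) then holds with constant $1$, and strong CHIP gives subtransversality by Theorem A.
\end{remark}

\section{Linear Convergence for Convex-Composite Sets}

We now turn to the non-convex sets of \cite[Theorem 3.4]{WTY}. Let $\Y$ be a Hilbert space, $f:\X\to\Y$ a continuously differentiable mapping, and $C_1,\dots,C_m\subseteq\Y$ closed convex sets with intersection $C$. Put
\[
A_i:=f^{-1}(C_i),\qquad A:=\bigcap_{i=1}^mA_i,\qquad r(x):=\max_i\dd(x,A_i).
\]
\emph{In this section we assume that $\bar x\in A$, that $\nabla f(\bar x)$ is surjective, that $\nabla f$ is Lipschitz near $\bar x$, and that $\ri C\ne\emptyset$.} The last condition is automatic when $\dim\Y<\infty$.

Fix an integer $M\ge m$. An \emph{orbit} is a finite or infinite sequence $x_0,x_1,\dots$ in which $x_n$ is a nearest point to $x_{n-1}$ in $A_{i(n)}$, and any $M$ consecutive indices $i(n)$ include $1,\dots,m$. Nearest points exist near $\bar x$, since the sets $A_i$ are prox-regular there \cite{PRT}. For an orbit we write
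\[
v_n:=x_{n-1}-x_n,\qquad s_n:=\|v_n\|^2+r(x_n)^2 .
\]

Orbits are not Fej\'er monotone. The usual remedy is to compensate the error in each step by a uniform contraction, which is not available without subtransversality. The next lemma shows instead that the errors largely cancel along an orbit.

\begin{lemma}\label{lem5.1}
Suppose that $\{A_1,\dots,A_m\}$ has the strong Fr\'echet CHIP at all points of $A$ near $\bar x$. Then there are $\delta,\eta,K>0$, a vector $\bar b\in\X$ and a mapping $z$ on $\Omega:=\B(\bar x,\delta)$, with $\|z(x)\|\le Kr(x)$, such that the following holds.
\begin{itemize}
\item[\rm(a)] For $x\in A\cap\Omega$, $\nabla f(x)$ is surjective and $\{C_1,\dots,C_m\}$ has the strong CHIP at $f(x)$.
\item[\rm(b)] For every orbit $x_0,\dots,x_l$ in $\Omega$, the points $y_n:=x_n-z(x_n)$ satisfy
\begin{equation}\label{5.1}
\eta\|y_{n-1}-y_n\|\le\langle\bar b,y_{n-1}-y_n\rangle+Ks_n\qquad(1\le n\le l).
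\end{equation}
\item[\rm(c)] For every such orbit and every $c\in A\cap\Omega$, one has $\|x_l-c\|\le2\|x_0-c\|$ and
\begin{equation}\label{5.2}
\|x_l-c\|^2\le\|x_0-c\|^2+K\|x_0-c\|^3,\qquad\sum_{n=1}^ls_n\le K\|x_0-c\|^2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We reduce $\delta$ finitely many times. The letter $K$ denotes constants that are independent of the orbit and of $c$, and that remain valid when $\delta$ is reduced. We may assume that $f(\bar x)=0$. Let $V$ be the closed span of $C$, and choose $c_0$ and $\rho>0$ with $c_0+\rho\B_V\subseteq C$.

Put $J:=\nabla f$ and $F:=P_{V^\perp}f:\X\to V^\perp$. Near $\bar x$, the operators $J(x)$ and $\nabla F(x)$ are surjective, and their right inverses
\[
R:=J^*(JJ^*)^{-1},\qquad G:=\nabla F^*(\nabla F\,\nabla F^*)^{-1}
\]
are bounded and Lipschitz in $x$.

(a) Surjectivity of $J(x)$ gives $\hat N(A_i,x)=J(x)^*N(C_i,f(x))$ for $x\in A_i\cap\Omega$, and the same formula for $A$ and $C$ \cite[Corollary 1.15]{Mor}. Since $J(x)^*$ is injective, (a) follows.

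(b) By the Lyusternik--Graves theorem, $f(\Omega)$ is a neighborhood of $0$, so it meets $\ri C$. Lemma \ref{lem2.2}, applied at a point of $f(\Omega)\cap\ri C$, gives $\|P_{V^\perp}y\|\le K\max_i\dd(y,C_i)$ for all $y\in\Y$. As $f$ is Lipschitz near $\bar x$, we obtain
\[
\|F(x)\|\le Kr(x)\qquad\forall x\in\Omega .
\]
Define $z(x):=G(x)F(x)$, so that $\|z(x)\|\le Kr(x)$, and write $z_n:=z(x_n)$. Let
\[
p_n:=v_n-G(x_n)\nabla F(x_n)v_n
\]
be the orthogonal projection of $v_n$ onto $\ker\nabla F(x_n)$. We have
\[
z_{n-1}-z_n=G(x_n)\big(F(x_{n-1})-F(x_n)\big)+\big(G(x_{n-1})-G(x_n)\big)F(x_{n-1})
\]
and $r(x_{n-1})\|v_n\|\le(r(x_n)+\|v_n\|)\|v_n\|\le2s_n$. Therefore
\begin{equation}\label{5.3}
\|y_{n-1}-y_n-p_n\|\le Ks_n .
\end{equation}

Since $v_n\in\hat N(A_{i(n)},x_n)$, we can write $v_n=J(x_n)^*g_n$ with $g_n\in N(C_{i(n)},f(x_n))$ and $\|g_n\|\le K\|v_n\|$. From $\|p_n\|^2=\langle g_n,J(x_n)p_n\rangle$ and $J(x_n)p_n\in V$, we get $2\eta\|p_n\|\le\rho\|P_Vg_n\|$ with a constant $\eta>0$. The vector $b(x):=R(x)(P_Vf(x)-c_0)$ belongs to $\ker\nabla F(x)$. Testing $g_n$ against $c_0+\rho\B_V\subseteq C_{i(n)}$ gives
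\[
2\eta\|p_n\|\le\rho\|P_Vg_n\|\le\langle g_n,f(x_n)-c_0\rangle=\langle p_n,b(x_n)\rangle+\langle g_n,F(x_n)\rangle .
\]
The last term is at most $Ks_n$. Put $\bar b:=b(\bar x)$, and reduce $\delta$ so that $\|b(x)-\bar b\|\le\eta$ on $\Omega$. Then $\eta\|p_n\|\le\langle\bar b,p_n\rangle+Ks_n$, and \eqref{5.1} follows from \eqref{5.3}.

(c) Put
\[
\Delta:=\max_{0\le n\le l}\|x_n-c\|\le2\delta,\qquad S:=\sum_{n=1}^ls_n,\qquad S_0:=\sum_{n=1}^l\|v_n\|^2 .
\]
For $n\ge M$ we have $r(x_n)\le\sum_{j=n-M+1}^n\|v_j\|$, and $r(x_n)\le\Delta$ for all $n$. This gives the first of the following estimates, and summing \eqref{5.1} gives the second:
\begin{equation}\label{5.4}
S\le K(S_0+\Delta^2),\qquad\sum_{n=1}^l\|y_{n-1}-y_n\|\le K(\Delta+S).
\end{equation}

Let $E(x):=J(x)(c-x)-f(c)+f(x)$ and $e_n:=R(x_n)E(x_n)$. Then $\|E(x)\|\le K\|x-c\|^2$ and
\[
E(x)-E(x')=\big(J(x)-J(x')\big)(c-x)+\big(f(x)-f(x')-J(x')(x-x')\big).
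\]
Hence $\|e_n\|\le K\Delta^2$ and $\|e_n-e_{n-1}\|\le K\Delta\|v_n\|$. Since $\langle g_n,f(c)-f(x_n)\rangle\le0$, we have $\langle v_n,c-x_n\rangle\le\langle g_n,E(x_n)\rangle=\langle v_n,e_n\rangle$. Consequently,
\begin{equation}\label{5.5}
\|x_n-c\|^2+\|v_n\|^2=\|x_{n-1}-c\|^2+2\langle v_n,c-x_n\rangle\le\|x_{n-1}-c\|^2+2\langle v_n,e_n\rangle .
\end{equation}
Now write $v_n=(y_{n-1}-y_n)+(z_{n-1}-z_n)$ and sum the second part by parts:
\[
\sum_{n=1}^l\langle v_n,e_n\rangle=\sum_{n=1}^l\langle y_{n-1}-y_n,e_n\rangle+\langle z_0,e_0\rangle-\langle z_l,e_l\rangle+\sum_{n=1}^l\langle z_{n-1},e_n-e_{n-1}\rangle .
\]
The first sum on the right is at most $K\Delta^2(\Delta+S)$ by \eqref{5.4}. The boundary terms are at most $K\Delta^3$, and the last sum is at most $K\Delta S$. By \eqref{5.4} again, the total is at most $K\Delta(\Delta^2+S_0)$. Summing \eqref{5.5} and reducing $\delta$, we obtain
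\begin{equation}\label{5.6}
\|x_l-c\|^2+\tfrac12S_0\le\|x_0-c\|^2+K\Delta^3 .
\end{equation}
This applies to every initial part of the orbit, so $\Delta^2\le\|x_0-c\|^2+K\Delta^3$. For small $\delta$ it follows that $\Delta\le2\|x_0-c\|$. Then \eqref{5.6} and \eqref{5.4} yield \eqref{5.2}.
\end{proof}

\begin{theorem}\label{th5.1}
Suppose that $\{A_1,\dots,A_m\}$ has the strong Fr\'echet CHIP at all points of $A$ near $\bar x$. Then every infinite orbit starting sufficiently close to $\bar x$ converges R-linearly to a point of $A$.
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{lem5.1}, and let $\|x_0-\bar x\|<\delta/4$. If $x_0,\dots,x_n\in\Omega$, then $\|x_n-\bar x\|<\delta/2$ by Lemma \ref{lem5.1}(c). Since $\|v_{n+1}\|\le\|x_n-\bar x\|$, also $x_{n+1}\in\Omega$. So the whole orbit lies in $\Omega$, and the lemma applies to each of its finite segments.

By \eqref{5.2}, $\sum_ns_n<\infty$, whence $r(x_n)\to0$ and $z(x_n)\to0$. By \eqref{5.1}, $\sum_n\|y_{n-1}-y_n\|<\infty$. Thus $x_n$ and $y_n$ converge in norm to some $x\in A\cap\Omega$. Put $t_n:=\|x_n-x\|$ and $S_n:=\sum_{j>n}s_j$. Applying \eqref{5.2} with $c=x$ to the tail of the orbit, and then summing \eqref{5.1}, we get
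\begin{equation}\label{5.7}
S_n\le Kt_n^2,\qquad\eta\|y_n-x\|\le\langle\bar b,y_n-x\rangle+K^2t_n^2 .
\end{equation}

\textbf{Claim.} There is $\theta>0$ such that $r(x_n)\ge\theta t_n$ for all large $n$.

If not, then along a subsequence $t_n>0$, $r(x_n)=o(t_n)$ and $h_n:=(x_n-x)/t_n\rightharpoonup h$. As $y_n-x_n=o(t_n)$, \eqref{5.7} gives $\langle\bar b,h\rangle\ge\eta$. In particular $h\ne0$.

Moreover, $\dd(f(x_n),C_i)=o(t_n)$ and $(f(x_n)-f(x))/t_n\rightharpoonup\nabla f(x)h$. By \eqref{1.1} and Lemma \ref{lem5.1}(a),
\[
\nabla f(x)h\in\bigcap_iT(C_i,f(x))=T(C,f(x)).
\]
Hence $\dd(f(x+th),C)=o(t)$ as $t\downarrow0$. The Lyusternik--Graves theorem then gives $\dd(x+th,A)=o(t)$.

Let $\lambda:=\|h\|^{-2}$, and choose $c_n\in A$ with $c_n=x+\lambda t_nh+o(t_n)$. The first inequality of \eqref{5.2}, applied to the tail starting at $x_n$, gives in the limit
\[
\|x-c_n\|^2\le\|x_n-c_n\|^2+O(t_n^3).
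\]
Dividing by $t_n^2$ and letting $n\to\infty$, we obtain $\lambda^2\|h\|^2\le1-2\lambda\|h\|^2+\lambda^2\|h\|^2$, that is, $2\le1$. This proves the claim.

For large $n$, the claim and \eqref{5.7} give
\[
S_n\le Kt_n^2\le K\theta^{-2}s_n=K\theta^{-2}(S_{n-1}-S_n).
\]
So $S_n$ tends to zero geometrically, and so does $t_n^2\le\theta^{-2}S_{n-1}$.
\end{proof}

\begin{remark}
(a) By \cite[Theorem 3.4]{WTY}, subtransversality of $\{A_1,\dots,A_m\}$ is equivalent to the hypothesis of Theorem \ref{th5.1} together with a uniform property (G). Images of Example \ref{ex3.1} under $C^2$ diffeomorphisms satisfy our hypothesis and are not subtransversal. The criteria of \cite{LLM,HL,DIL} therefore do not apply to them at the image of $(1,0,0)$.

(b) If $\dim\Y<\infty$, the CHIP of $\{C_1,\dots,C_m\}$ near $f(\bar x)$ is enough. Beyond CHIP, the proof uses only \eqref{2.2} with $u=0$ at a point of $\ri C$. At such a point, this inequality follows from CHIP by compactness of the unit sphere of $V^\perp$.
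\end{remark}

\section{Conclusions}

Theorem A splits subtransversality into strong CHIP and a uniform property (G), and these two parts play different roles for projection algorithms. When the intersection has nonempty relative interior, strong CHIP already makes each sequence converge linearly, for convex sets and locally for convex-composite sets. Property (G) serves to make the rate uniform. In Euclidean spaces CHIP suffices, and it is necessary in the sense of Theorem \ref{th3.2}; we do not claim its necessity for one fixed inner product and fixed sets. For general separable intersections in Hilbert spaces, Corollary \ref{cor4.1} shows that closedness of the affine hull and nonemptiness of the relative interior are the exact conditions under which strong CHIP ensures norm convergence and linear convergence, respectively.

\end{document}
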